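\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\V}{\mathcal V}
\newcommand{\bi}{\mathbf i}
\newcommand{\br}{\mathbf r}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\hh}{\mathfrak h}
\DeclareMathOperator{\Av}{Av}

\title[KL spectrum of multiparameter TRBB and entropy]{Karhunen--Lo\`eve Spectrum of Multiparameter Time-Rescaled Brownian Bridge and Entropy of Multivariate Distribution}
\author{Claude}
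\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Karhunen--Lo\`eve (KL) eigenvalues $\lambda_k$ of the Brownian bridge on $[0,1]^d$, $d\ge2$, time-rescaled by a distribution $\mu$ and expanded in $L^2(\nu)$. The two distributions are only assumed to have continuous marginals, and they may be singular. We prove that $\sum_{k\le n}\sqrt{\lambda_k}$ equals an explicit sum of products of binary entropies over dyadic boxes, up to an error $o(\log^dn)$ that is uniform in $\mu$ and $\nu$. Moreover, $n\sqrt{\lambda_n}/\log^{d-1}n$ converges if and only if the normalized entropy sum converges, and the limits determine each other. It follows that the eigenvalues of the multivariate Cram\'er--von Mises statistic have the same leading asymptotics as under independence exactly when the copula has information dimension $d$. For copulas with stationary ergodic binary digits, the leading constant is an explicit rational function of the dimensions of the marginals. Finally, we find the sharp asymptotic constant for the largest factorization norm of orthant counting on $n$ points of $\mathbb R^d$.
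\end{abstract}

\maketitle

\section{Introduction}
The Karhunen--Lo\`eve (KL) expansion writes a Gaussian process as an orthogonal series with independent coefficients. Their variances $\lambda_1\ge\lambda_2\ge\cdots$ determine the best mean-squared error of linear approximation of each rank, the small ball probabilities of the $L^2$ norm, and the limit laws of Cram\'er--von Mises (CvM) type statistics. For a sample with distribution function $F$, the relevant process is the time-rescaled Brownian bridge (TRBB), whose covariance is $F(s\wedge t)-F(s)F(t)$.

With one time parameter, the eigenvalue equation is a Sturm--Liouville problem. It has been solved for particular rescales, including the powers $t^\alpha$ \cite{DM} and the two-parameter family of Chhabra, Goswami and Thekkedath Haridas \cite{CGT}. In the latter family, $F'=f^2$ and $\sqrt{\lambda_n}=(\pi n)^{-1}\int_0^1f$. By a classical theorem on strings \cite{Krein,MR}, the same formula gives the limit of $n\sqrt{\lambda_n}$ for every $F$. In $L^2(\diff F)$, the eigenvalues are the same for all continuous $F$, which is why the CvM test is distribution-free.

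The authors of \cite{CGT} point out how little is known about multiparameter time rescaling, and propose a search for tractable families. For $d\ge2$, no coordinatewise change of variables removes the dependence between coordinates. The known analysis rests on tensor products. It includes the bivariate CvM statistics under independence \cite{BKR,Durbin}, small balls of the Brownian sheet \cite{Csaki}, the general theory of \cite{KNN}, and its extension to factors with oscillating asymptotics, as arise from self-similar measures \cite{Rast}. See \cite{NP} for a survey. For the uniform distribution, this theory gives the \emph{Weyl law}
\begin{equation}\label{weyl}
\lim_{n\to\infty}\frac{n\sqrt{\lambda_n}}{\log^{d-1}n}=\frac{c}{\pi^d\,(d-1)!}
\end{equation}
with constant $c=1$. For measures with densities, one expects \eqref{weyl} to follow by freezing the densities on small boxes. A singular measure need not resemble a product on any small cube, and we know of no earlier formula covering that case.

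In this work we treat all rescales and all weights with continuous marginals. Roughly speaking, each dyadic box contributes its mass to the list of numbers $\sqrt{\lambda_k}$, with multiplicity $\prod_{k=1}^d(H_k/\pi)$. Here $H_k$ is the entropy of halving the box in direction $k$. Thm.~\ref{main} makes this precise and gives a necessary and sufficient condition for \eqref{weyl}. Thm.~\ref{eval} evaluates the constant. In the setting of \cite{CGT}, it is $c=\int f$. For the CvM statistic, $c=1$ holds exactly for copulas of full information dimension. For a bivariate copula of dimension $D$ with stationary ergodic binary digits,
$$c=2-\frac2D .$$
Thus, for $1<D\le2$, the dimension leaves the rate of decay unchanged and can be read from the constant.

The proof splits the integral operator according to the dyadic scales at which two points separate in the first $d-1$ coordinates. Each piece is a matrix-valued Volterra operator in the last coordinate. Martingale arguments show that any measure is nearly a product on most boxes of most shapes, and that pieces with distant shapes are nearly orthogonal. A strict concavity argument then passes from averages over scales to a single scale. Averaging local entropies over scales is a standard device in fractal geometry \cite{HS}. The dyadic splitting of orthants is standard in range counting.

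The paper proceeds as follows. Section~\ref{notation} fixes the notation, and Section~\ref{results} states the main theorems. Section~\ref{entropy} contains the probabilistic estimates, and Section~\ref{spectrum} derives the eigenvalue asymptotics from them. The constant is evaluated in Section~\ref{constant}. Section~\ref{illus} gives applications to goodness-of-fit and to finite point sets, and Section~\ref{concl} concludes.

\section{Notations}\label{notation}
Let $d\ge2$, and let $\mu,\nu$ be Borel probability measures on $[0,1]^d$ with continuous marginals. Put $F(t)=\mu([0,t])$. The TRBB $B_\mu$ is the centered Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$, the minimum being coordinatewise. We denote by $\lambda_1\ge\lambda_2\ge\dots\ge0$ the eigenvalues of its covariance operator on $L^2(\nu)$. This operator is $T(I-\Pi)T^*$, where $\Pi$ projects onto the constants and
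$$T:L^2(\mu)\to L^2(\nu),\qquad Tg(t)=\int_{[0,t]}g\diff\mu .$$
Hence the singular values of $T$ satisfy
\begin{equation}\label{interlace}
s_{n+1}(T)\le\sqrt{\lambda_n}\le s_n(T)\le1 .
\end{equation}

Let $\sigma=(\mu+\nu)/2$. Transforming each coordinate by the corresponding marginal distribution function of $\sigma$ does not change the eigenvalues. We always perform this transformation, so that \emph{$\sigma$ has uniform marginals}. If $\mu=\nu$, it replaces $\mu$ by its copula.

A dyadic box $R$ is a product of half-open dyadic intervals. Let $H(p)=-\sum_ap_a\log p_a$, with natural logarithms. If $\sigma(R)>0$, let $H_k(R)$ be the entropy of the proportions in which $\sigma(R)$ is divided when $R$ is halved in direction $k$. The \emph{entropy sum} is
\begin{equation}\label{V}
\V(L):=\sum_{R:\ \sigma(R)\ge e^{-L}}\sqrt{\mu(R)\nu(R)}\ \prod_{k=1}^dH_k(R),\qquad L\ge0 .
\end{equation}

Let $X_0$ be a fair bit, and let $X=(X_1,\dots,X_d)$ have law $\mu$ if $X_0=0$ and law $\nu$ if $X_0=1$. Write $\PP$ for the law of $(X_0,X)$, so that $X$ has law $\sigma$. For vectors, $x\prec y$ means strict inequality in every coordinate, including coordinate $0$. Let $S$ be the operator on $L^2(\PP)$ with kernel $\one_{\{x\prec y\}}$. Then $s_k(T)=2s_k(S)$.

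For $\bi\in\mathbb N_0^d$, let $R_\bi$ be the dyadic box with sides $2^{-i_k}$ that contains $X$. With $e_k$ the unit vectors, set
$$h(\bi)=-\log\sigma(R_\bi),\qquad \Delta_k^rh(\bi)=h(\bi+re_k)-h(\bi),\qquad \kappa(\bi)=\frac{\sqrt{\mu(R_\bi)\nu(R_\bi)}}{\sigma(R_\bi)}\le1 .$$
Note that $h(\bi)\ge|\bi|_\infty\log2$.

Let $Y$ take finitely many values, and let $E$ be the cell containing $X$ in a finite partition. We write $\PP(Y|E)$ for the conditional probability of the observed value of $Y$. If $q$ is a probability vector determined by $E$, then $q(Y)/\PP(Y|E)$ has conditional mean at most $1$. Therefore
\begin{equation}\label{markov}
\PP\{q(Y)>e^u\,\PP(Y|E)\mid E\}\le e^{-u},\qquad\text{and in particular}\qquad \PP\{\Delta_k^rh(\bi)>r\log2+u\mid R_\bi\}\le e^{-u}.
\end{equation}
For fixed $r$, the increments thus have bounded conditional moments of every order, and the maximum of $O(L)$ of them has mean $O(\log L)$.

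For a compact operator $A$ and a real number $n>0$, define
$$\Phi_n(A):=\sum_k\min\bigl(1,n^2s_k(A)^2\bigr)=\min_{A'}\bigl\{\operatorname{rank}A'+n^2\|A-A'\|_2^2\bigr\}.$$
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|\cdot\|_1$ will be the trace norm. The second expression shows that $\sqrt{\Phi_n}$ satisfies the triangle inequality. The first shows that $\Phi_n$ is additive over direct sums, and that
\begin{equation}\label{phi}
\Phi_n(A)\le n\|A\|_1,\qquad \int_0^\infty\Phi_t(A)\frac{\diff t}{t^2}=2\|A\|_1 .
\end{equation}
The Volterra operator $V$ on $L^2[0,1]$ has singular values $1/(\pi(k-\frac12))$, so $\Phi_t(V)=2t/\pi+O(1)$. For probability vectors, $\|\cdot\|$ is the $\ell^1$ norm. Constants $C$ depend only on $d$ and on their subscripts.

\section{Multivariate distribution and KL eigenvalues}\label{results}
In this section we state the two main results. Their proofs occupy the next three sections.

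\begin{theorem}\label{main}
Let $d\ge2$, and let $\mu,\nu$ have continuous marginals.
\begin{enumerate}
\item[(i)] As $n\to\infty$, uniformly in $\mu$ and $\nu$,
$$\sum_{k\le n}\sqrt{\lambda_k}=\pi^{-d}\,\V(\log n)+o(\log^dn).$$
\item[(ii)] For $c\ge0$, the Weyl law \eqref{weyl} holds with constant $c$ if and only if $d!\,\V(L)/L^d\to c$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) does not follow formally from part (i). A decreasing sequence can have partial sums asymptotic to $\log^dn$ while its terms, multiplied by $n/\log^{d-1}n$, oscillate. The theorem says that the numbers $\sqrt{\lambda_n}$ never behave in this way.
\end{remark}

A copula has \emph{information dimension} $D$ if the entropy of its partition into dyadic cubes of side $2^{-j}$ is asymptotic to $Dj\log2$.

\begin{theorem}\label{eval}
Under the same assumptions, the following hold.
\begin{enumerate}
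\item[(a)] $\sup_{\mu,\nu}\sum_{k\le n}\sqrt{\lambda_k}\sim\log^dn/(\pi^dd!)$.
\item[(b)] In the original coordinates, let $\nu$ have density $w$, and let $f^2$ be the density of the absolutely continuous part of $\mu$, with $f\ge0$. Then \eqref{weyl} holds with $c=\int f\sqrt w\diff t$.
\item[(c)] Let $\mu=\nu$. Then \eqref{weyl} holds with $c=1$ if and only if the copula has information dimension $d$.
\item[(d)] Let $\mu=\nu$ be a copula under which the vectors of $j$-th binary digits of $X$, $j\ge1$, form a stationary ergodic sequence. Let $D(I)$ be the entropy rate, in bits, of the coordinates in $I$, with $D(\emptyset)=0$. Then \eqref{weyl} holds with
$$c=\sum_\tau\prod_{k=1}^d\left(1-\frac{D(\{\tau_1,\dots,\tau_{k-1}\})}{D(\{\tau_1,\dots,\tau_k\})}\right),$$
where $\tau$ runs over the permutations of $\{1,\dots,d\}$.
\end{enumerate}
\end{theorem}

In (d), $D(I)$ is the information dimension of the marginal on $I$.

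\section{Entropy of dyadic boxes}\label{entropy}
In this section and the next, $L$ tends to infinity along a sequence, and $\mu,\nu$ may depend on $L$. Put
$$n=e^L,\qquad N=\lceil3L\rceil,\qquad\Lambda=\{0,\dots,N\}^{d-1},\qquad v_L(a)=\V(aL)/L^d .$$
Note that $h(\bi)>2L$ if $|\bi|_\infty\ge N$. We write $\bi=(i,j)$ with $i\in\mathbb N_0^{d-1}$, and call $R_{(i,0)}$ a \emph{strip} of \emph{shape} $i$. We use two averages, both of bounded total mass:
$$\Av\varphi=L^{-d}\sum_{\bi\in[0,2N]^d}\E\varphi(\bi),\qquad \M[\varphi]=L^{1-d}\sum_{i\in\Lambda}\E\varphi(i).$$

Fix $m\ge1$. Given $\bi$, let $\omega_0=X_0$. For $k\ge1$, let $\omega_k$ be the integer formed by the $m$ binary digits of $X_k$ that follow the $i_k$-th. Let $p_k(\bi)$ be the law of $\omega_k$ given $R_\bi$, and let $p(\bi)$ be the law of $\omega=(\omega_0,\dots,\omega_{d-1})$ given $R_\bi$. The vector $\omega$ depends on $\bi$ only through $i$. For any law $p$ of such a vector, let $\bar p$ be the product of its marginals, and set
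$$\Psi(p)=2\sqrt{p_0(0)p_0(1)}\,\prod_{k=1}^{d-1}\frac{H(p_k)}m,\qquad \gamma(p)=\min_{0\le k<d}\bigl(1-\max p_k\bigr).$$
Both functions are continuous, and both vanish exactly when some marginal is a point mass. For $p=p(\bi)$, the factor in front of the product is $\kappa(\bi)$.

\subsection{Averages over scales}
\begin{lemma}\label{product}
\textup{(a)} Let $\br\in\mathbb N_0^d$, and suppose that $k=0$ or $r_k=0$. Then
$$\Av\|p_k(\bi+\br)-p_k(\bi)\|^2\le C_m|\br|_\infty/L .$$
\textup{(b)} Let $\theta(\bi)$ be the distance between the law of $(\omega_0,\dots,\omega_d)$ given $R_\bi$ and the product of its marginals. Then $\Av\theta\le C_mL^{-1/2}$. Moreover, for $r_k\le m$,
$$\Bigl|\E\Bigl[\prod_{k=1}^d\Delta_k^{r_k}h(\bi)\Bigm|R_\bi\Bigr]-\prod_{k=1}^d\E\bigl[\Delta_k^{r_k}h(\bi)\bigm|R_\bi\bigr]\Bigr|\le C_m\theta(\bi)^{1/2}.$$
\end{lemma}
\begin{proof}
Along a progression $\bi+t\br$, the variable $\omega_k$ is fixed and the boxes decrease. So $p_k$ is a bounded martingale, and its squared increments have total mean at most $C_m$. At most $C|\br|_\infty L^{d-1}$ progressions cover the index set. This gives (a).

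The law of $\omega_k$ given $R_\bi,\omega_{k+1},\dots,\omega_d$ is $p_k(\bi+me_{k+1}+\dots+me_d)$. Factor the joint law into these conditional laws, and replace them one at a time by $p_k(\bi)$. Then (a) gives the bound on $\Av\theta$. Given $R_\bi$, the increment $\Delta_k^{r_k}h(\bi)$ is a function of $\omega_k$, with bounded moments under both the joint law and the product law. The last claim follows from H\"older's inequality.
\end{proof}

\begin{lemma}\label{coarse}
Let $\chi$ be a fixed Lipschitz function on $[0,\infty)$ that vanishes on $[2,\infty)$. For $\mathbf m\in\mathbb N^d$, put
$$\mathcal W(\mathbf m)=L^{-d}\sum_\bi\E\Bigl[\chi\Bigl(\frac{h(\bi)}L\Bigr)\kappa(\bi)\prod_{k=1}^d\frac{\Delta_k^{m_k}h(\bi)}{m_k}\Bigr].$$
Then $\mathcal W(\mathbf m)-\int\chi\diff v_L\to0$ as $|\mathbf m|_\infty/L\to0$, uniformly in $\mu,\nu$.
\end{lemma}
\begin{proof}
Since $\E[\Delta_k^1h(\bi)\mid R_\bi]=H_k(R_\bi)$, the case $\mathbf m=(1,\dots,1)$ follows from Lemma~\ref{product}(b).

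In general, expand each increment into unit steps. Then $\mathcal W(\mathbf m)$ is the mean, over $0\le r_k<m_k$, of the same sum with the product replaced by $\prod_k\Delta_k^1h(\bi+r_ke_k)$. We compare every factor with its value at $\bi+\br$. For the factor $\chi$, the mean difference is $O(|\mathbf m|_\infty/L)$. For $\kappa$, we use Lemma~\ref{product}(a) with $k=0$.

The increments $\Delta^1_kh(\bi+r_ke_k)$ and $\Delta_k^1h(\bi+\br)$ are minus the logarithms of two conditional probabilities of the same digit. These probabilities are close on average by Lemma~\ref{product}(a), and both exceed $\eta$ outside an event of probability $4\eta$. Thus all the differences tend to zero in $\Av$-measure. Since all moments are bounded, the replacements cost $o(1)$. The resulting sum is $\mathcal W(1,\dots,1)$ with $O(|\mathbf m|_\infty L^{d-1})$ terms omitted.
\end{proof}

For $i\in\Lambda$ and a \emph{level} $\ell\in[0,2L]$, define the stopping time $j_\ell=\min\{j:h(i,j)>\ell\}\le N$. Thus
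\begin{equation}\label{stop}
j_\ell=j+1\iff h(i,j)\le\ell<h(i,j+1).
\end{equation}
Let $\ell$ be independent of $(X_0,X)$ and uniform on a subinterval of $[0,2L]$ of length $\delta L$. For random $\varphi$ with $0\le\varphi\le2$, \eqref{stop} and the Cauchy--Schwarz inequality give
\begin{equation}\label{transfer}
\M[\varphi(i,j_\ell);\,j_\ell\ge1]\le\frac1{\delta L^d}\sum_{i\in\Lambda}\sum_{j=1}^N\E\bigl[\varphi(i,j)\Delta_d^1h(i,j-1)\bigr]\le\frac C\delta(\Av\varphi)^{1/2}.
\end{equation}

\begin{lemma}\label{levels}
For fixed $m$ and $0\le b<2$,
$$v_L(b)=\int_0^b\M\bigl[\Psi(p(i,j_{aL}));\,j_{aL}\ge1\bigr]\diff a+o(1).$$
In particular, every pointwise limit of $v_L$ on $[0,2)$ is Lipschitz and vanishes at $0$.
\end{lemma}
\begin{proof}
Take $\chi$ as in Lemma~\ref{coarse}. By \eqref{stop}, the integral of the integrand against $\chi(a)\diff a$ is
$$L^{-d}\sum_\bi\E\Bigl[\Psi(p(\bi+e_d))\int_{h(\bi)}^{h(\bi+e_d)}\chi(\ell/L)\diff\ell\Bigr].$$
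The inner integral is $\chi(h/L)\Delta_d^1h+O((\Delta_d^1h)^2/L)$. By Lemma~\ref{product}(a), we may replace $\Psi(p(\bi+e_d))$ by $\Psi(p(\bi))$. Now $H(p_k(\bi))=\E[\Delta_k^mh(\bi)\mid R_\bi]$. By Lemma~\ref{product}(b), the expression is therefore $\mathcal W(m,\dots,m,1)+o(1)=\int\chi\diff v_L+o(1)$. As the integrand in the statement is bounded, we may approximate $\one_{[0,b]}$ from above and below by such $\chi$.
\end{proof}

\subsection{A single scale}
Until the end of the proof of Prop.~\ref{key}, we assume that
\begin{equation}\label{hyp}
v_L\to v\ \text{ pointwise on }[0,2),\quad\text{and $v$ is differentiable at }1 .
\end{equation}
For $0<\delta<\frac12$, choose $\ell_0$ uniformly in $[(1-2\delta)L,(1-\delta)L]$ and $\ell_1$ uniformly in $[(1+\delta)L,(1+2\delta)L]$, independently of everything else. These choices are included in $\M$, and are held fixed in conditional expectations. For $s=0,1$ and $\eta>0$, put
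$$R^s=R_{(i,j_{\ell_s})},\qquad p^s=p(i,j_{\ell_s}),\qquad\Omega_s=\{h(i,0)\le\ell_s\},\qquad\Omega^\eta=\Omega_0\cap\{\gamma(p^0)\ge\eta\}.$$
Then $R^1\subset R^0$ and $\E[p^1\mid R^0]=p^0$. We call $\varphi$ \emph{negligible} if $\lim_{\delta\to0}\limsup_L\M[|\varphi|]=0$.

\begin{lemma}\label{stable}
For fixed $m$ and $\eta$, and $s=0,1$, we have $\lim_{\delta\to0}\lim_L\M[\Psi(p^s);\Omega_s]=v'(1)$. Moreover, the following are negligible:
$$\|p^s-\bar p^s\|\one_{\Omega_s},\qquad\gamma(p^0)\one_{\Omega_1\setminus\Omega_0},\qquad\|p^1-p^0\|\one_{\Omega^\eta}.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{levels}, the inner limit is the difference quotient of $v$ over $[1-2\delta,1-\delta]$ or over $[1+\delta,1+2\delta]$. Both tend to $v'(1)$. The first quantity is negligible by \eqref{transfer} and Lemma~\ref{product}(b).

On $\Omega_1\setminus\Omega_0$, the box $R^0$ is the whole strip, so $H(p_1^0)=\E[\Delta_1^mh(i,0)\mid R^0]$. Along a line in direction $1$, the increments $\Delta_1^mh(i,0)$ with $\ell_0<h(i,0)\le\ell_1$ add up to at most $m(\ell_1-\ell_0+\max\Delta_1^mh)$. Hence $H(p_1^0)\one_{\Omega_1\setminus\Omega_0}$ is negligible. Since $\gamma(p)\le H(p_1)$, so is the second quantity. Since $\Psi(p)\le H(p_1)$ and $H$ is concave, $\Psi(p^1)\one_{\Omega_1\setminus\Omega_0}$ is negligible as well.

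For the third quantity, push $\M$ restricted to $\Omega_0$ forward by $(p^0,p^1)$. Take any weak limit point, first as $L\to\infty$ and then as $\delta\to0$. This is a finite measure on pairs $(p,q)$. By what we have shown, $p$ and $q$ are product laws almost everywhere, $\E[q\mid p]=p$, and $\int\Psi(p)=\int\Psi(q)$. It suffices to prove that $q=p$ almost everywhere on $\{\Psi(p)>0\}$.

We have $q\ll p$, so $\Psi(p)=0$ implies $\Psi(q)=0$. If $\Psi(p)>0$, define strictly positive functions on the supports of the marginals by
$$g_0(x)=\sqrt{p_0(1-x)/p_0(x)},\qquad g_k(x)=-\tfrac1m\log p_k(x)\quad(1\le k<d).$$
The arithmetic--geometric mean inequality gives $\langle q_0,g_0\rangle\ge2\sqrt{q_0(0)q_0(1)}$. Gibbs' inequality gives $\langle q_k,g_k\rangle\ge H(q_k)/m$. In each case equality requires $q_k=p_k$. As $q$ is a product law,
$$\Psi(q)\le\Bigl\langle q,\bigotimes_kg_k\Bigr\rangle,$$
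with strict inequality unless $q=p$. Given $p$, the right side has mean $\langle p,\bigotimes_kg_k\rangle=\Psi(p)$. The equality of the two integrals now forces $q=p$.
\end{proof}

Next we replace the stopping boxes by cells of prescribed mass. Fix an integer $K\ge1$. Cut each strip, starting from the bottom of the last coordinate, into \emph{coarse slabs} of $\sigma$-measure $K/n$. Cut these in the same way into \emph{fine slabs} of measure $1/(Kn)$. This is possible because the last marginal is continuous. Only the top slab of each kind in a strip can have smaller measure. A slab of the prescribed measure is called \emph{full}.

Let $Q\supset Q'$ be the coarse and fine slabs containing $X$, and let $p^Q,p^{Q'}$ be the conditional laws of $\omega$. Let $\Omega_*$ be the event that the strip has measure greater than $1/(Kn)$. Write $Y_{k,r}$ for the $r$ digits of $X_k$ following the $i_k$-th. For an integer $g\ge1$, set
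$$G_i=\bigl\{\PP(Y_{k,r}|Q')\le r^{-d}\ \text{ for all }1\le k<d,\ g\le r\le N\bigr\}.$$

\begin{proposition}\label{slabs}
Fix $m$ and $K$. As $L\to\infty$,
\begin{enumerate}
\item[(i)] $\M\bigl[\gamma(p^Q)\bigl(\|p^{Q'}-p^Q\|+\|p^Q-\bar p^Q\|+\one_{\{Q\text{ is not full}\}}\bigr);\Omega_*\bigr]\to0$;
\item[(ii)] $\M[\Psi(p^Q);\Omega_*]\to v'(1)$;
\item[(iii)] for $m=1$, $\lim_{g\to\infty}\limsup_L\M[\gamma(p^Q);\Omega_*\setminus G_i]=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
For large $L$ we have $\Omega_0\subset\Omega_*\subset\Omega_1$. Measure height within a strip by the $\sigma$-mass lying below. The height of $X$ is then uniformly distributed.

Since $\sigma(R^1)\le e^{-\delta L}/n$, the probability that $R^1\not\subset Q'$ is at most $2Ke^{-\delta L}$. On $\Omega_0$, \eqref{markov} gives $\sigma(R^0)\ge e^{\delta L/2}/n$ outside an event of probability $o(1)$. In that case, $X$ is at height more than $K/n$ from both ends of $R^0$ with conditional probability $1-o(1)$. So, apart from a negligible event,
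$$R^1\subset Q'\subset Q\subset R^0,\quad\text{and $Q$ is full on }\Omega_0 .$$

As $\gamma$ is a minimum of nonnegative linear functions, $\E[\gamma(p^Q);Q\subset R^0\mid R^0]\le\gamma(p^0)$. Lemma~\ref{stable} then gives
\begin{equation}\label{degenerate}
\limsup_{\delta\to0}\limsup_L\M\bigl[\gamma(p^Q)+\gamma(p^0);\Omega_1\setminus\Omega^\eta\bigr]\le C\eta .
\end{equation}
Next, $p^Q$ differs from $\E[p^1\mid Q]$ by at most $2\PP(R^1\not\subset Q)$ in mean, and $p^0$ is constant on $Q$ when $Q\subset R^0$. Therefore $\|p^Q-p^0\|\one_{\Omega^\eta}$ is negligible by Lemma~\ref{stable}. The same holds for $Q'$. Combining these facts with Lemma~\ref{stable} and letting $\eta\to0$ proves (i) and (ii). For (ii), we use that $\Psi$ is uniformly small where $\gamma$ is small.

For (iii), call $\bi$ \emph{flat in direction} $k$, where $1\le k<d$, if $\Delta_k^rh(\bi)\le\sqrt r$ for some $r\in[g,N]$. Call it \emph{flat} if this holds in some direction. On a line in direction $k$, repeatedly take the first uncovered index $s\le2N$ that is flat in direction $k$, and cover $[s,s+r)$. These intervals are disjoint, and $h$ increases by at most $r/\sqrt g$ on each. So the values of $\Delta^1_kh$ at such indices add up to at most $3N/\sqrt g$.

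If $\gamma(p(\bi))\ge\eta/2$, then $\Delta_k^1h(\bi)\ge\eta/2$ for all $1\le k<d$. Consequently \eqref{transfer} gives
$$\M\bigl[(i,j_{\ell_1})\text{ is flat},\ \gamma(p^1)\ge\eta/2;\ \Omega_1\bigr]\le C\delta^{-1}(\eta\sqrt g)^{-1/2}.$$
On $\Omega^\eta$, we have $\gamma(p^1)\ge\eta/2$ apart from a negligible event.

If $(i,j_{\ell_1})$ is not flat, then $\PP(Y_{k,r}|R^1)\le e^{-\sqrt r}$ for all $k$ and $r$ in question. When $R^1\subset Q'$, the law of $Y_{k,r}$ given $Q'$ is determined by $R^1$, and we may use it as $q$ in \eqref{markov}. Hence the probability that $(i,j_{\ell_1})$ is not flat, $R^1\subset Q'$ and $G_i$ fails is at most $d\sum_{r\ge g}r^de^{-\sqrt r}$. Together with \eqref{degenerate}, this proves (iii) on letting $L\to\infty$, $g\to\infty$, $\delta\to0$ and $\eta\to0$, in this order.
\end{proof}

\section{KL spectrum of multiparameter TRBB}\label{spectrum}
For a law $p$ on a finite partially ordered set, let $Z_p$ be the matrix with entries $\sqrt{p_ap_b}\,\one_{\{a\prec b\}}$. Entropy enters the spectrum through the following estimate.

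\begin{lemma}\label{chain}
On a totally ordered set, $\|Z_p\|_1=H(p)/\pi+O\bigl(1+\sqrt{H(p)}\bigr)$, with an absolute constant.
\end{lemma}
\begin{proof}
For $t>0$, delete the rows and columns with $p_a\ge1/t$. Let $u(t)$ be the remaining mass. The remaining matrix represents the Volterra operator on an interval of length $u(t)$, with diagonal blocks of sides $p_a$ removed. Estimate the first change by its rank and the second by its Hilbert--Schmidt norm. This gives
$$\bigl|\Phi_t(Z_p)^{1/2}-\Phi_t(u(t)V)^{1/2}\bigr|^2\le4\sum_a\min(1,t^2p_a^2).$$
The right side has integral $8$ against $\diff t/t^2$. Also
$$\int_0^\infty\Phi_t(u(t)V)\frac{\diff t}{t^2}=\frac2\pi\int_1^\infty u(t)\frac{\diff t}t+O(1)=\frac2\pi H(p)+O(1).$$
Now use \eqref{phi} and the triangle inequality in $L^2(\diff t/t^2)$.
\end{proof}

For $x\prec y$, let $i(x,y)\in\mathbb N_0^{d-1}$ record the numbers of common initial binary digits in the coordinates $1,\dots,d-1$. For $\Sigma\subset\mathbb N_0^{d-1}$, let $S_\Sigma$ have kernel $\one_{\{x\prec y,\ i(x,y)\in\Sigma\}}$. When $\Sigma$ is the cube $i+\{0,\dots,m-1\}^{d-1}$, we write $S_i^m$. Its kernel is the indicator that $x$ and $y$ lie in the same strip of shape $i$, that $\omega(x)\prec\omega(y)$, and that $x_d<y_d$.

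Let $M_i^m$ be the part of $S_i^m$ in which $x$ and $y$ lie in the same coarse slab but in different fine slabs. It vanishes on strips outside $\Omega_*$. The pairs in different coarse slabs give an operator of rank at most $2^{m(d-1)}n/K$. Indeed, its kernel depends on $x$ only through $\omega(x)$ and the coarse slab of $x$, which must be full. The pairs in the same fine slab give squared Hilbert--Schmidt norm at most $1/(Kn)$. For $m=1$, the kernels belonging to different $i$ have disjoint supports. Therefore
\begin{equation}\label{cut}
\Phi_n(S_i^m-M_i^m)\le\frac{2^{md}n}K,\qquad \Phi_n\Bigl(S_\Sigma-\sum_{i\in\Sigma}M_i^1\Bigr)\le\frac{2^d|\Sigma|n}K .
\end{equation}
For $K=1$ we have $M_i^m=0$. Moreover, uniformity of the marginals gives $\|S-S_\Lambda\|_2^2\le d\,2^{-N}\le d/n^2$. So, without using \eqref{hyp},
\begin{equation}\label{apriori}
\Phi_n(S_\Sigma)\le2^d|\Sigma|n,\qquad\Phi_n(S-S_\Lambda)\le d,\qquad\Phi_n(S)\le Cn(1+L)^{d-1}.
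\end{equation}

\begin{lemma}\label{cubes}
For every $m$,
$$\limsup_L\Bigl|\frac1{n(mL)^{d-1}}\sum_{i\in\Lambda}\Phi_n(S_i^m)-\frac{v'(1)}{\pi^d}\Bigr|\le\frac C{\sqrt m}.$$
\end{lemma}
\begin{proof}
The operator $M_i^m$ is the direct sum of its restrictions $M_Q$ to the coarse slabs. Thus
$$\frac{\Phi_n(M_i^m)}n=\E[\zeta_Q;\Omega_*],\qquad\zeta_Q:=\frac{\Phi_n(M_Q)}{n\sigma(Q)}.$$
Two points with $\omega(x)\prec\omega(y)$ differ in every component of $\omega$. Hence $\|M_Q\|_2^2\le2\gamma(p^Q)\sigma(Q)^2$, and so $\zeta_Q\le2K\gamma(p^Q)$.

Suppose that $Q$ is full, and let $q_1,\dots,q_{K^2}$ be the laws of $\omega$ on its fine slabs. Then $nM_Q$ is represented by the finite matrix with entries
$$K^{-1}\sqrt{q_a(\omega)q_b(\omega')}\ \one_{\{a<b,\ \omega\prec\omega'\}}.$$
So $\zeta_Q$ is a fixed continuous function of $(q_a)$. If all $q_a$ equal $p$, this matrix is $A_K\otimes Z_p$, where $A_K$ represents the Volterra operator on $[0,K]$ with diagonal blocks of side $1/K$ removed. These blocks have Hilbert--Schmidt norm at most $1$ in total. Summing over the singular values of $Z_p$, we obtain in this case
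$$\zeta_Q=\frac2\pi\|Z_p\|_1+O_m(K^{-1/2}).$$
If in addition $p=\bar p$, then $Z_p=\bigotimes_kZ_{p_k}$. Here $\|Z_{p_0}\|_1=\sqrt{p_0(0)p_0(1)}$ and $H(p_k)\le m\log2$. By Lemma~\ref{chain},
$$\frac2\pi\|Z_p\|_1=m^{d-1}\bigl(\pi^{-d}\Psi(p)+O(m^{-1/2})\bigr).$$

Where $\gamma(p^Q)$ is small, both $\zeta_Q$ and $\Psi(p^Q)$ are small. Elsewhere, Prop.~\ref{slabs}(i) and uniform continuity allow us to use the last two formulas with $p=\bar p^Q$, at a cost $o(1)$ in $\M$-mean. By Prop.~\ref{slabs}(ii), the claim holds with $M_i^m$ in place of $S_i^m$, up to an extra error $C_mK^{-1/2}$. By \eqref{cut} and \eqref{apriori}, passing to $S_i^m$ costs another $C_mK^{-1/2}$. Let $K\to\infty$.
\end{proof}

The next lemma says that well separated sets of shapes behave like direct summands.

\begin{lemma}\label{decouple}
For every $\varepsilon>0$ there is $g$ with the following property. For all large $L$ and all sets $\Sigma_1,\Sigma_2,\ldots\subset\Lambda$ at mutual $\ell^\infty$-distance at least $g$,
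$$\Bigl|\Phi_n\Bigl(\sum_aS_{\Sigma_a}\Bigr)-\sum_a\Phi_n(S_{\Sigma_a})\Bigr|\le\varepsilon nL^{d-1}.$$
\end{lemma}
\begin{proof}
Take $m=1$ and put $\widetilde M_i=\one_{G_i}M_i^1\one_{G_i}$. On a coarse slab $Q$, the pairs removed from the kernel have measure at most
$$2\sigma(Q)^2\min\{\gamma(p^Q),\PP(G_i^c\mid Q)\}.$$
Bound the minimum by the geometric mean and apply the Cauchy--Schwarz inequality. We get
\begin{equation}\label{prune}
n^2\sum_{i\in\Lambda}\|M_i^1-\widetilde M_i\|_2^2\le CKnL^{d-1}\,\M[\gamma(p^Q);\Omega_*\setminus G_i]^{1/2}.
\end{equation}
These differences have disjoint kernel supports. By \eqref{cut}, \eqref{prune} and Prop.~\ref{slabs}(iii), it suffices to prove the assertion with $\sum_{i\in\Sigma_a}\widetilde M_i$ in place of $S_{\Sigma_a}$, for fixed $K$ and all large $g$.

Consider the pairs $(i,Q')$, where $i\in\bigcup_a\Sigma_a$ and $Q'$ is a fine slab in a strip of shape $i$ belonging to $\Omega_*$. There are at most $J:=2Kn|\Lambda|$ of them. For $s=0,1$, let $U_s$ map the basis vector indexed by $(i,Q')$ to
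$$\sqrt{Kn}\ \one_{Q'\cap G_i\cap\{\omega=(s,\dots,s)\}},$$
which has norm at most $1$. Then $\sum_i\widetilde M_i=U_1\Theta U_0^*$. The matrix $\Theta$ is block diagonal over the coarse slabs of each shape. Its blocks have size at most $K^2$ and entries $0$ or $1/(Kn)$. So its operator norm is at most $K/n$.

Let $\Gamma_s=U_s^*U_s$. Let $\Gamma_s'$ be obtained from $\Gamma_s$ by deleting the entries that connect different sets $\Sigma_a$. By polar decomposition, the two quantities to be compared are
$$\Phi_n\bigl(\Gamma_1^{1/2}\Theta\,\Gamma_0^{1/2}\bigr)\quad\text{and}\quad\Phi_n\bigl((\Gamma_1')^{1/2}\Theta\,(\Gamma_0')^{1/2}\bigr).$$

Let $|i-i'|_\infty=r\ge g$, say $i_k'=i_k+r$. Let $Q',Q''$ be fine slabs of shapes $i,i'$. The digits $Y_{k,r}$ are constant on $Q''$. So if $Q'\cap Q''$ meets $G_i$, its measure is at most $r^{-d}/(Kn)$. The intersections $Q'\cap Q''$ are disjoint. Hence the squared entries of $\Gamma_s$ connecting $i$ with $i'$ add up to at most $Knr^{-d}$. There are at most $Cr^{d-2}$ shapes at distance $r$ from $i$, and therefore
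$$\|\Gamma_s-\Gamma_s'\|_2^2\le CJ/g,\qquad\|\Gamma_s-\Gamma_s'\|_1\le CJ/\sqrt g .$$

For positive semidefinite matrices, the Powers--St\o rmer inequality \cite{PS} states that $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$. Also $\operatorname{tr}\Gamma_s=\operatorname{tr}\Gamma_s'\le J$. So the two matrices under comparison differ by at most $C(K/n)Jg^{-1/4}$ in trace norm. By \eqref{phi}, $\Phi_n$ of their difference is at most $CK^2g^{-1/4}nL^{d-1}$. The triangle inequality for $\sqrt{\Phi_n}$ finishes the proof.
\end{proof}

\begin{proposition}\label{key}
Under \eqref{hyp}, $\Phi_n(S)/(nL^{d-1})\to\pi^{-d}v'(1)$.
\end{proposition}
\begin{proof}
Given $\varepsilon$, choose $g$ by Lemma~\ref{decouple}, and let $m>g$. Fix a residue class of $\mathbb Z^{d-1}$ modulo $m+g$. Consider the cubes of side $m$ contained in $\Lambda$ whose lowest corner $i$ is in this class. They are at mutual distance at least $g$, and they miss a proportion $O(g/m)+o(1)$ of $\Lambda$. By \eqref{apriori} and Lemma~\ref{decouple},
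$$\Bigl|\Phi_n(S)-\sum_i\Phi_n(S_i^m)\Bigr|\le\bigl(\varepsilon+C\sqrt{g/m}+o(1)\bigr)nL^{d-1},$$
where the sum runs over these cubes. Average over the $(m+g)^{d-1}$ classes. Only $O_m(L^{d-2})$ corners $i\in\Lambda$ are omitted, so Lemma~\ref{cubes} applies. Let $L\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Write $s_k=s_k(S)$. The integral $\int_1^n\min(t^{-2},s_k^2)\diff t$ equals $2s_k-s_k^2-1/n$ if $s_k\ge1/n$, and $(n-1)s_k^2$ otherwise. By \eqref{apriori}, $s_k\le Ck^{-1}\log^{d-1}(2k)$, and at most $CnL^{d-1}$ of the $s_k$ are at least $1/n$. With \eqref{interlace}, this gives, uniformly in $\mu,\nu$,
$$\int_1^n\Phi_t(S)\frac{\diff t}{t^2}=2\sum_{s_k\ge1/n}s_k+O(L^{d-1})=\sum_{k\le n}\sqrt{\lambda_k}+O(L^{d-1}\log L).$$

Take any sequence of triples $(\mu,\nu,n)$ with $n\to\infty$. The functions $v_L$ are nondecreasing and uniformly bounded on $[0,2)$, so a subsequence converges pointwise to some $v$. By Lemma~\ref{levels}, $v$ is Lipschitz and $v(0)=0$. For almost every $a\in(0,1)$, Prop.~\ref{key} applies with $aL$ in place of $L$. By \eqref{apriori} and dominated convergence,
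$$\frac1{L^d}\int_1^n\Phi_t(S)\frac{\diff t}{t^2}=\int_0^1\frac{\Phi_{e^{aL}}(S)}{e^{aL}L^{d-1}}\diff a\longrightarrow\frac1{\pi^d}\int_0^1v'(a)\diff a=\frac{v(1)}{\pi^d}.$$
Thus every sequence has a subsequence along which (i) holds. This proves (i) with uniformity.

(ii) If \eqref{weyl} holds, summation and (i) give $d!\,\V(L)/L^d\to c$. Conversely, this limit gives \eqref{hyp} with $v(a)=ca^d/d!$. Put $\beta=c/(\pi^d(d-1)!)$. By Prop.~\ref{key},
$$\Phi_n(T)=\Phi_{2n}(S)=(2\beta+o(1))\,n\log^{d-1}n .$$
Equivalently, $\sum_k\min(u,s_k(T)^2)=(2\beta+o(1))\sqrt u\,\log^{d-1}(u^{-1/2})$ as $u\to0$. The left side is concave in $u$, and its right derivative is $\#\{k:s_k(T)^2>u\}$. Comparing this derivative with difference quotients over $[(1-\varepsilon)u,u]$ and $[u,(1+\varepsilon)u]$ yields
\begin{equation}\label{count}
\#\{k:s_k(T)>s\}=(\beta+o(1))\,s^{-1}\log^{d-1}(1/s),\qquad s\to0 .
\end{equation}
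Inverting this relation and using \eqref{interlace} gives \eqref{weyl}.
\end{proof}

\section{Evaluation of the constant}\label{constant}
Call $\hh:[0,\infty)^d\to[0,\infty)$ a \emph{profile} if it has the following properties:
\begin{itemize}
\item it is nondecreasing and $1$-Lipschitz in each variable, with $\hh(te_k)=t$;
\item its increments in each variable are nonincreasing functions of the other variables.
\end{itemize}
A profile satisfies $\max_kt_k\le\hh(\bt)\le|\bt|:=\sum_kt_k$. Define
$$\mathcal I_a(\hh)=\int_{\{\hh\le a\}}\prod_{k=1}^d\partial_k\hh(\bt)\diff\bt,\qquad \hh_L(\bt)=\frac1L\,h\Bigl(\Bigl\lfloor\frac{L\bt}{\log2}\Bigr\rfloor\Bigr).$$
Let $\kappa_\infty=\bigl(\frac{\diff\mu}{\diff\sigma}\frac{\diff\nu}{\diff\sigma}\bigr)^{1/2}(X)$.

\begin{lemma}\label{profile}
Let $L\to\infty$, either with $\mu,\nu$ fixed, or with $\mu=\nu$ depending on $L$. Along a subsequence, $(\kappa_\infty,\hh_L)$ converges in finite-dimensional distributions to $(\kappa_\infty,\hh)$, where $\hh$ is a random profile. Along this subsequence, $\V(L)/L^d\to\E[\kappa_\infty\mathcal I_1(\hh)]$.
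\end{lemma}
\begin{proof}
By \eqref{markov}, all moments of $\hh_L(\bt)$ are bounded. So we can extract a limit on rational points. It is nondecreasing, has the right values on the axes, and is $1$-Lipschitz in each variable by \eqref{markov}. If $\bi'\ge\bi$ and $i_k'=i_k$, the first inequality in \eqref{markov} gives
$$\PP\{\Delta_k^rh(\bi')>\Delta_k^rh(\bi)+u\}\le e^{-u}.$$
Hence the limit extends to a profile. Monotonicity extends the convergence to all points.

In the first case, $\kappa(\bi)\to\kappa_\infty$ in probability as $\min_ki_k\to\infty$, by $L^2$ convergence of conditional expectations. In the second case, $\kappa\equiv1$. Take all $m_k=\lfloor\varepsilon L/\log2\rfloor$ in Lemma~\ref{coarse}. Then
$$\mathcal W(\mathbf m)\longrightarrow\E\Bigl[\kappa_\infty\int\chi(\hh(\bt))\prod_k\frac{\hh(\bt+\varepsilon e_k)-\hh(\bt)}\varepsilon\diff\bt\Bigr].$$
Let $\varepsilon\to0$, using bounded convergence. Then approximate $\one_{[0,1]}$ from above and below by $\chi$. This is allowed because the gradient of a Lipschitz function vanishes almost everywhere on each level set.
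\end{proof}

The next inequality is proved by a triangular change of variables, in the manner of Rosenblatt's transformation \cite{Ros}.

\begin{lemma}\label{simplex}
For every profile and every $a>0$, $\mathcal I_a(\hh)\le a^d/d!$. Equality holds if and only if $\hh(\bt)=|\bt|$ for $|\bt|\le a$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=1$ being clear. Write $\bt=(t,t_d)$ and $\hh^0(t)=\hh(t,0)$. For $k<d$ we have $\partial_k\hh\le\partial_k\hh^0$ almost everywhere. Integrating first in $t_d$ gives
$$\mathcal I_a(\hh)\le\int(a-\hh^0(t))_+\prod_{k<d}\partial_k\hh^0(t)\diff t=\int_0^a\mathcal I_s(\hh^0)\diff s\le\frac{a^d}{d!}.$$

Suppose that equality holds. By induction, $\hh^0(t)=|t|$ for $|t|\le a$. Then $\partial_k\hh=1$ for all $k<d$, almost everywhere on $\{\hh<a,\ \partial_d\hh>0\}$. Above any point with $\hh<a$, the vertical line meets this set in positive length. Since increments are nonincreasing in $t_d$, we get $\partial_k\hh=1$ almost everywhere on $\{\hh<a\}$, for $k<d$. Integrating from the last axis gives $\hh(\bt)=|\bt|$ on that set, which contains $\{|\bt|<a\}$. The converse is immediate.
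\end{proof}

\begin{proof}[Proof of Theorem~\ref{eval}]
By Thm.~\ref{main} and Lemma~\ref{profile}, it suffices to study the limit profiles.

(a) Replacing both $\mu$ and $\nu$ by $\sigma$ can only increase $\V$. So Lemma~\ref{simplex} gives the upper bound. The uniform distribution attains it.

(b) A measure with a density is absolutely continuous with respect to the product of its marginals. After our transformation, the marginals of $\nu$ have densities at most $2$, so $\nu$ still has a density. The set where $\sigma(R_\bi)>A2^{-|\bi|}$ has Lebesgue measure at most $1/A$. The measure $\kappa_\infty\diff\sigma$ is absolutely continuous with respect to $\nu$. So its mass on this set tends to $0$ as $A\to\infty$, uniformly in $\bi$. Hence $\hh(\bt)=|\bt|$ on $\{\kappa_\infty>0\}$, and $c=\E\kappa_\infty=\int f\sqrt w\diff t$.

(c) If the dimension is $d$, then $\E\hh(t,\dots,t)=dt$ for every $t$. Since $\hh\le|\bt|$ and $\hh$ is $1$-Lipschitz in each variable, $\hh(\bt)=|\bt|$ almost surely. So $c=1$. Conversely, if $c=1$, Lemma~\ref{simplex} gives $\hh(1/d,\dots,1/d)=1$ almost surely for every limit profile. Thus $\E\hh_L(1/d,\dots,1/d)\to1$, which says that the dimension is $d$.

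(d) Let $t_1\ge\dots\ge t_d\ge t_{d+1}=0$, let $i_k=\lfloor Lt_k/\log2\rfloor$, and put $D_k=D(\{1,\dots,k\})$. Knowing $R_\bi$ is the same as knowing $Y_1,\dots,Y_d$, where $Y_k$ consists of the digits of $X_1,\dots,X_k$ at the places in $(i_{k+1},i_k]$.

By \eqref{markov}, $h(\bi)\le u-\sum_k\log\PP(Y_k)$ outside an event of probability $e^{-u}$. By the Shannon--McMillan theorem, the information per symbol of a stationary ergodic sequence converges in mean to its entropy rate. Hence
$$\hh(\bt)\le\sum_k(t_k-t_{k+1})D_k .$$
The relative entropy $\sum_kH(Y_k)-H(Y_1,\dots,Y_d)$ can only increase if each $Y_k$ is enlarged to include all $d$ coordinates at its places. It is then $o(L)$, because the entropy rate exists. So the two sides of the last display have equal means, and equality holds almost surely.

On this ordering of the coordinates, $\partial_k\hh=D_k-D_{k-1}$, and the set $\{\hh\le1\}$ has volume $1/(d!\,D_1\cdots D_d)$. Summing over all orderings gives the formula.
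\end{proof}

\section{Illustrations}\label{illus}
\subsection{Goodness-of-fit}
Let $F_n$ be the empirical distribution function of a sample from $\mu$. By the central limit theorem in $L^2(\nu)$, the statistic $n\int(F_n-F)^2\diff\nu$ converges in law to $\|B_\mu\|_{L^2(\nu)}^2$.

\begin{corollary}
If \eqref{weyl} holds with $c>0$, then, as $n\to\infty$ and $\varepsilon\to0$ respectively,
$$\sum_{k>n}\lambda_k\sim\frac{c^2\log^{2d-2}n}{\pi^{2d}\,((d-1)!)^2\,n},\qquad
-\log\PP\{\|B_\mu\|_{L^2(\nu)}\le\varepsilon\}\sim\frac{c^2}{8\,((d-1)!)^2\,\varepsilon^2}\Bigl(\frac2\pi\log\frac1\varepsilon\Bigr)^{2d-2}.$$
\end{corollary}
\begin{proof}
The first formula follows by summation. By \eqref{count} and \eqref{interlace}, as $u\to\infty$,
$$-\log\E e^{-u\|B_\mu\|^2}=\frac12\sum_k\log(1+2u\lambda_k)\sim\frac{\pi\beta}2\sqrt{2u}\,\log^{d-1}\!\sqrt u .$$
This function is regularly varying of index $\frac12$. By de Bruijn's Tauberian theorem \cite[Thm.~4.12.9]{BGT}, $-\log\PP\{\|B_\mu\|^2\le\varepsilon^2\}$ is asymptotic to the supremum over $u$ of this function minus $u\varepsilon^2$. Computing the supremum gives the second formula.
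\end{proof}

For $c=1$, this agrees with Cs\'aki's formula for the Brownian sheet \cite{Csaki}. For a singular example, let $X_1$ be uniform, and obtain $X_2$ by flipping each binary digit of $X_1$ independently with probability $\vartheta$. The copula has dimension $D=1+H(\vartheta,1-\vartheta)/\log2$, and Thm.~\ref{eval}(d) gives $c=2-2/D$. Every $c\in[0,1]$ occurs in this way.

\begin{remark}
The Weyl law can fail. Divide the digit places into consecutive blocks, the ratio of successive lengths tending to infinity. Let the fair digits of the coordinates be equal on the odd blocks and independent on the even blocks, with different places independent. Both $\max_kt_k$ and $|\bt|$ are then limit profiles. So $d!\,\V(L)/L^d$ has lower limit $0$ and upper limit $1$.
\end{remark}

\subsection{Finite point sets}
The uniformity in Thm.~\ref{main} also gives a result for matrices. For a finite set $P\subset\mathbb R^d$, let $A_P$ be the incidence matrix of the sets $\{x\in P:x\le t\}$, $t\in\mathbb R^d$. Its factorization norm, in dual form, is
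$$\gamma_2(A_P)=\max\|D_1A_PD_2\|_1 ,$$
where $D_1,D_2$ are nonnegative diagonal matrices of Hilbert--Schmidt norm $1$. Matou\v sek, Nikolov and Talwar \cite{MNT} showed that its maximum over $n$-point sets has order $\log^dn$. For $d=1$, the constant is $1/\pi$ \cite{Mathias}. By tensorization, a cubic grid has constant $(\pi d)^{-d}$.

\begin{corollary}
For fixed $d\ge2$, $\displaystyle\max_{|P|=n}\gamma_2(A_P)\sim\frac{\log^dn}{\pi^d\,d!}$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Choose the thresholds $t$ so that they share no coordinate with a point of $P$, and rescale everything into the unit cube. Spread the weights $D_2^2$ over tiny cubes around the points, and the weights $D_1^2$ over tiny cubes around the thresholds. The resulting $T$ has rank at most $n$ and the same nonzero singular values as $D_1A_PD_2$. The upper bound follows from Thm.~\ref{eval}(a) and \eqref{interlace}.

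For the lower bound, monotonicity allows us to assume $n=2^j$. Let $P$ consist of the first $n$ Sobol' points \cite{Sobol}. Each coordinate takes every value $0,1/n,\dots,(n-1)/n$ once. Moreover, there is $j_0=j_0(d)$ such that every dyadic box of volume at least $2^{j_0}/n$ contains exactly its proportional share of $P$.

Let $\mu$ be uniform on $P+[0,\frac1{2n})^d$, and let $\nu$ be uniform on $P+[\frac1{2n},\frac1n)^d$. Then $\sigma$ has uniform marginals, and $T$ is represented by $1/n$ times an $n\times n$ submatrix of $A_P$. Each $\bi$ with $|\bi|<j-j_0$ contributes $(\log2)^d$ to $\V(\log n)$. Thus $\V(\log n)\ge(1-o(1))\log^dn/d!$, and Thm.~\ref{main}(i) completes the proof.
\end{proof}

\section{Conclusion}\label{concl}
For every time rescale and every weight with continuous marginals, the entropy sum \eqref{V} gives the partial sums of $\sqrt{\lambda_k}$ up to $o(\log^dn)$. It also decides whether the Weyl law \eqref{weyl} holds, and with which constant. The multivariate CvM eigenvalues follow the law of the independent case, to first order, precisely for copulas of full information dimension.

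Our argument provides no rate for the error term, and it does not describe individual eigenfunctions. When $c=0$, it only shows that $\lambda_n=o(n^{-2}\log^{2d-2}n)$. Finding the true order in that case, for instance for distributions carried by smooth submanifolds, is a natural next problem.

\end{document}
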